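# On the stability of the successive supersymmetric rank-1 decomposition computed from local maximizers

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A real supersymmetric tensor of order $m$ can be expanded by repeatedly subtracting rank-1 terms. In practice these terms come from local maximizers on the sphere. We prove that, for $m\ge4$, local maximizers are enough to recover every nearly orthogonal component, provided that a simple safeguard drives the residual to zero. Let $a$ be a unit vector, $w$ a scalar and $\nu=\|\mathscr Ta-wa^{m-1}\|$. If $|w|>6\sqrt m\,\nu$, then one of the computed terms lies within $12\sqrt m\,\nu$ of $wa^m$, whatever the dimension and the rest of the tensor. A dimension-free inequality of Hoffman–Wielandt type for the whole expansion follows. For $m=3$, both results hold with other constants when the maximizers are global. The first also holds for local maximizers when only half of each term is subtracted. For every fixed $m\ge3$ this gives a deterministic polynomial-time recovery method. The proofs rest on a family of quadratic functionals that no step at a local maximizer can increase.

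KEY WORDS: higher-order tensors; rank-1 tensors; deflation; local maximizers; perturbation bounds

## 1. INTRODUCTION

The eigenvalue decomposition of a symmetric matrix can be computed by subtracting one best rank-1 approximation after another. Wang and Qi [1] studied this procedure for supersymmetric tensors of order $m\ge3$. They proved that the resulting series converges to the tensor, and that it is the canonical decomposition when the tensor is orthogonally diagonalizable; see also Zhang and Golub [2]. For other tensors a step may increase the rank [3], and the procedure does not terminate [4].

Best rank-1 approximation is NP-hard [5]. Wang and Qi therefore ran their experiments with a local method, on the ground that a local solution still lowers the norm of the residual. This leaves open whether the terms so obtained have any meaning. A local method may subtract a great many spurious terms before it reaches a true component, and each of them changes the tensor in which that component has to be found.

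For an orthogonally diagonalizable tensor there is no such difficulty, since all local maximizers are components. This is the basis of deflation in source separation [6]. The situation is different for

$$\mathscr T=\sum_{i=1}^n w_ia_i^m+\mathscr E \tag{1}$$

where the $a_i$ are orthonormal and $\mathscr E$ is a perturbation. Anandkumar *et al.* [7] analysed a randomized power method for $m=3$, when the spectral norm of $\mathscr E$ is $O(\min|w_i|/n)$. Mu, Hsu and Goldfarb [8], whose work is the closest to ours, analysed the method of [1] with global maximizers, when this norm is $O(n^{-1/(m-1)}\min|w_i|)$. They removed the dependence on $n$ in [9] by solving constrained problems globally. Auddy and Yuan [10] gave dimension-free perturbation bounds for orthogonal decompositions, and Sanjabi *et al.* [11] treated local search with deflation for incoherent components.

Polynomial-time guarantees that do not deteriorate with $n$ have come from other algorithms. For $m=3$ and unit weights, the sum-of-squares method of Ma, Shi and Steurer [12] finds the $a_i$ to accuracy $O(\sqrt\tau)$, where $\tau$ is the spectral norm of the $n\times n^2$ unfolding of $\mathscr E$. Schramm and Steurer [13] gave a spectral method for $m=4$ in terms of the square unfolding.

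The analyses of deflation just cited proceed by showing that every step lands near a component. We allow any number of spurious steps, and prove that their total effect on a component is small. Our results are the following.

- For each symmetric matrix $X$, the failure of $X$ to commute with the residual tensor never increases under a step at a local maximizer. It also controls the computed vectors if $m\ge4$, or if $m=3$ and the steps are damped (Theorem 2.1).
- In these two cases, every component that is large relative to its own slice of $\mathscr E$ is recovered, with an error proportional to the Frobenius norm of that slice. The same holds for undamped steps with $m=3$ and global maximizers (Theorem 2.2). The dimension, the other weights and the other slices play no role.
- For undamped steps, with global maximizers if $m=3$, the whole expansion of (1) matches the orthogonal decomposition term by term, with total squared error $O(m\|\mathscr E\|^2)$. No smallness of $\mathscr E$ is assumed (Theorem 2.3).
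- For fixed $m\ge3$, the recovery can be carried out deterministically in polynomial time (Theorem 3.1). In the setting of [12] the accuracy is $O(\tau)$, up to a prescribed tolerance (Corollary 3.1).

Throughout, a safeguard keeps the steps from being too small; the error bounds do not depend on it. We measure slices in the Frobenius norm, so our bounds do not contain the spectral-norm bounds of [7–10] or the bound of [13]. We do not settle the case of undamped steps at arbitrary local maximizers for $m=3$.

The following notation is used. All quantities are real and $m\ge3$. The space of supersymmetric tensors of order $m$ and dimension $n$ is $\mathscr S_{m,n}$, and $u^m$ is the $m$-fold outer product of a vector $u$. Juxtaposition denotes contraction: $\mathscr Ta$ has order $m-1$, $\mathscr Tu^{m-1}$ is a vector and $\mathscr Tu^{m-2}y^2$ is a scalar. A dot denotes the inner product of tensors. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|X\|_2$ is the spectral norm of a matrix. The tensor obtained by applying $X$ to the $j$th index of $\mathscr T$ is $X^{[j]}\mathscr T$.

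## 2. DECOMPOSITION METHOD AND ITS STABILITY

We start from the usual optimality conditions.

**Lemma 2.1**
Let $\mathscr R\in\mathscr S_{m,n}$, and let $u$ be a local maximizer of $|\mathscr Rv^m|$ on the unit sphere with $\lambda=\mathscr Ru^m\ne0$. Then

$$\mathscr Ru^{m-1}=\lambda u,\qquad \lambda^{-1}\mathscr Ru^{m-2}y^2\le\frac{\|y\|^2}{m-1}\quad\text{for all }y\perp u$$

*Proof*
For a unit vector $y\perp u$, put $\varphi(t)=\mathscr R(u\cos t+y\sin t)^m$. Then

$$\varphi'(0)=m\,\mathscr Ru^{m-1}y,\qquad \varphi''(0)=m\big((m-1)\mathscr Ru^{m-2}y^2-\lambda\big) \tag{2}$$

and $\varphi/\lambda$ has a local maximum at $0$. □

The next lemma supplies a starting point for local ascent. Better ratios are known [14], but any positive ratio will serve in this section.

**Lemma 2.2**
Let $\mathscr R\ne0$, and let $\mathscr R_{i_1,\ldots,i_m}$ be an entry of largest modulus. One of the vectors $\pm e_{i_1}\pm\cdots\pm e_{i_m}$ is non-zero and has a normalization $v$ with

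$$|\mathscr Rv^m|\ge\rho_0\|\mathscr R\|,\qquad \rho_0:=\mathrm e^{-m}n^{-m/2}$$

*Proof*
The entry has modulus at least $n^{-m/2}\|\mathscr R\|$. By polarization, $m!\,\mathscr R_{i_1,\ldots,i_m}$ is the mean of $s_1\cdots s_m\,\mathscr R(\sum_js_je_{i_j})^m$ over $s\in\{\pm1\}^m$. These vectors have norm at most $m$, and $m!/m^m\ge\mathrm e^{-m}$. □

We study the following version of the method of [1]. It allows a tolerance $\delta$ and a damping factor $\theta$, the latter being familiar from greedy approximation [15].

**Algorithm 2.1**

*Initial step:* Take $\mathscr T\in\mathscr S_{m,n}$, $\theta\in(0,1]$, $\delta\in[0,1]$, $\rho\in(0,\rho_0]$ and $\varepsilon\ge0$. Set $\mathscr T^{(1)}=\mathscr T$ and $k=1$.

*Iterative step:* Stop if $\|\mathscr T^{(k)}\|\le\varepsilon$. If not, choose any unit vector $u_k$ such that, with $\lambda_k=\mathscr T^{(k)}u_k^m$,

- (a) $|\lambda_k|\ge\rho\|\mathscr T^{(k)}\|$;
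- (b) $\|\mathscr T^{(k)}u_k^{m-1}-\lambda_ku_k\|\le\delta|\lambda_k|$;
- (c) $\lambda_k^{-1}\mathscr T^{(k)}u_k^{m-2}y^2\le\big(\frac1{m-1}+\delta\big)\|y\|^2$ for all $y\perp u_k$.

Output the term $\lambda_ku_k^m$, set $\mathscr T^{(k+1)}=\mathscr T^{(k)}-\theta\lambda_ku_k^m$ and increase $k$ by one.

By Lemma 2.1, every local maximizer that satisfies the safeguard (a) is admissible. We call a run *exact* if $\delta=\varepsilon=0$. The greedy method of [1] is the exact run with $\theta=1$ and global maximizers. Put

$$\sigma=\theta(2-\theta),\qquad \kappa=\sigma-\frac{2\theta}{m-1}$$

Then $\theta\le\sigma\le1$ and $0\le\kappa\le1$. We have $\kappa=(m-3)/(m-1)$ for $\theta=1$, and $\kappa=\theta(1-\theta)$ for $m=3$. Thus $\kappa>0$ unless $m=3$ and $\theta=1$.

Since $\|\mathscr T^{(k+1)}\|^2=\|\mathscr T^{(k)}\|^2-\sigma\lambda_k^2$, we have

$$\sigma\sum_k\lambda_k^2\le\|\mathscr T\|^2,\qquad \|\mathscr T^{(k+1)}\|^2\le(1-\sigma\rho^2)^k\|\mathscr T\|^2 \tag{3}$$

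In particular, an exact run gives $\mathscr T=\theta\sum_k\lambda_ku_k^m$.

For a symmetric matrix $X$ and a unit vector $u$, define

$$S_X(\mathscr R)=\|X^{[1]}\mathscr R\|^2,\qquad B_X(\mathscr R)=X^{[1]}\mathscr R\cdot X^{[2]}\mathscr R$$

$$D_X(\mathscr R)=S_X(\mathscr R)-B_X(\mathscr R)=\tfrac12\|X^{[1]}\mathscr R-X^{[2]}\mathscr R\|^2$$

$$V_X(u)=\|Xu\|^2-(u^\top Xu)^2$$

The matrices with $X^{[1]}\mathscr R=X^{[2]}\mathscr R$ form the centre of $\mathscr R$ in the sense of Harrison [16], which describes the splittings of $\mathscr R$ into direct sums. Thus $D_X$ measures the failure of $X$ to commute with $\mathscr R$, and $V_X$ measures the failure of $u$ to be an eigenvector of $X$. For an orthogonal projection $P$,

$$D_P(\mathscr R)=\|P^{[1]}(I-P)^{[2]}\mathscr R\|^2,\qquad V_P(u)=\|Pu\|^2(1-\|Pu\|^2) \tag{4}$$

Our first main result connects the two quantities.

**Theorem 2.1**
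For every run of Algorithm 2.1, every number $K$ of completed steps and every symmetric matrix $X$,

$$\Big|S_X(\mathscr T)-S_X(\mathscr T^{(K+1)})-\sigma\sum_{k\le K}\lambda_k^2\|Xu_k\|^2\Big|\le2\delta\|X\|_2^2\|\mathscr T\|^2 \tag{5}$$

$$D_X(\mathscr T^{(K+1)})+\kappa\sum_{k\le K}\lambda_k^2V_X(u_k)\le D_X(\mathscr T)+6\delta\|X\|_2^2\|\mathscr T\|^2 \tag{6}$$

*Proof*
Consider one step $\mathscr R'=\mathscr R-\theta\lambda u^m$. Write $\mathscr Ru^{m-1}=\lambda u+g$, so that $g\perp u$ and $\|g\|\le\delta|\lambda|$. Write also $Xu=xu+y$ with $x=u^\top Xu$ and $y\perp u$. Then $\|y\|^2=V_X(u)$ and $x^2+\|y\|^2=\|Xu\|^2\le\|X\|_2^2$.

Expanding the square gives

$$\begin{aligned}S_X(\mathscr R)-S_X(\mathscr R')&=2\theta\lambda\,\mathscr Ru^{m-1}(X^2u)-\theta^2\lambda^2\|Xu\|^2\\&=\sigma\lambda^2(x^2+\|y\|^2)+2\theta\lambda\,g^\top X^2u\end{aligned} \tag{7}$$

The last term has modulus at most $2\theta\delta\lambda^2\|X\|_2^2$. In the same way, using (c),

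$$\begin{aligned}B_X(\mathscr R)-B_X(\mathscr R')&=2\theta\lambda\,\mathscr Ru^{m-2}(Xu)^2-\theta^2\lambda^2x^2\\&=\sigma\lambda^2x^2+4\theta\lambda x\,g^\top y+2\theta\lambda\,\mathscr Ru^{m-2}y^2\\&\le\sigma\lambda^2x^2+\frac{2\theta}{m-1}\lambda^2\|y\|^2+\theta\delta\lambda^2\big(4|x|\|y\|+2\|y\|^2\big)\end{aligned}$$

The last bracket is at most $4\|X\|_2^2$. Subtracting from (7), we obtain

$$D_X(\mathscr R)-D_X(\mathscr R')\ge\kappa\lambda^2V_X(u)-6\theta\delta\lambda^2\|X\|_2^2$$

Now sum this inequality, and also (7), over the steps. By (3), $\theta\sum_k\lambda_k^2\le\|\mathscr T\|^2$, and both assertions follow. □

The algorithm does not depend on $X$, so a single run satisfies (6) for all $X$. As a first consequence, the computed vectors respect every approximate orthogonal splitting of $\mathscr T$. For the use of local optima to detect splittings, see Vempala and Xiao [17].

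**Corollary 2.1**
Suppose $\kappa>0$ and $\delta=0$. Let $R^n$ be the orthogonal sum of subspaces $U_1,\ldots,U_p$, and let $\mathscr T=\sum_j\mathscr T_j+\mathscr E$, where $\mathscr T_j$ is any supersymmetric tensor on $U_j$. Then

$$\sum_k\lambda_k^2\,\min_j\operatorname{dist}(u_k,U_j)^2\le\kappa^{-1}\|\mathscr E\|^2$$

*Proof*
Let $P_j$ be the orthogonal projection onto $U_j$. By (4), $D_{P_j}(\mathscr T)\le\|P_j^{[1]}\mathscr E\|^2$, and these bounds add up to $\|\mathscr E\|^2$. Also $\sum_jV_{P_j}(u)\ge1-\max_j\|P_ju\|^2$. Sum (6) over $X=P_1,\ldots,P_p$. □

The second consequence is an angle bound that needs no gap condition.

**Corollary 2.2**
Suppose $\kappa>0$ and the run is exact. For every unit vector $a$ with $\mathscr Ta\ne0$, there is an index $k$ such that

$$1-(a^\top u_k)^2\le\frac\sigma\kappa\Big(1-\frac{\|\mathscr Ta^2\|^2}{\|\mathscr Ta\|^2}\Big)$$

*Proof*
Take $X=aa^\top$ and $c_k=a^\top u_k$. Since the residuals tend to zero, Theorem 2.1 gives

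$$\sigma\sum_k\lambda_k^2c_k^2=\|\mathscr Ta\|^2,\qquad\kappa\sum_k\lambda_k^2c_k^2(1-c_k^2)\le\|\mathscr Ta\|^2-\|\mathscr Ta^2\|^2$$

So the asserted bound holds for a weighted mean of the numbers $1-c_k^2$. □

**Remark 2.1**
This bound is informative as soon as $\|\mathscr Ta^2\|^2/\|\mathscr Ta\|^2>2/((2-\theta)(m-1))$. For large $m$, it therefore applies even when a component carries only a small part of its slice.

We now turn to the terms themselves, coefficients included. Fix a scalar $w$ and a unit vector $a$, and put

$$\nu=\big(\|\mathscr Ta-wa^{m-1}\|^2+6\delta\|\mathscr T\|^2\big)^{1/2} \tag{8}$$

For $\delta=0$, this number vanishes exactly when $\mathscr T-wa^m$ is a tensor on $a^\perp$. Write

$$c_k=a^\top u_k,\qquad r_k=\mathscr T^{(k)}a^m,\qquad \mathscr T^{(k)}a=r_ka^{m-1}+\mathscr N_k$$

The last sum is orthogonal. Hence $|r_1-w|\le\nu$ and $\|\mathscr N_1\|\le\nu$.

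**Lemma 2.3**
For every run and every $k$,

$$\|\mathscr N_k\|^2\le(m-1)\nu^2,\qquad \kappa\sum_j\lambda_j^2c_j^2(1-c_j^2)\le\nu^2 \tag{9}$$

*Proof*
Let $P=aa^\top$. By (4),

$$D_P(\mathscr T)=\|(I-P)^{[1]}(\mathscr Ta)\|^2\le\|\mathscr Ta-wa^{m-1}\|^2$$

So the right-hand side of (6) is at most $\nu^2$. This proves the second inequality, and shows that $D_P(\mathscr T^{(k)})\le\nu^2$.

On tensors of order $m-1$, the commuting orthogonal projections $P^{[j]}$ satisfy $I-\prod_jP^{[j]}\preceq\sum_j(I-P)^{[j]}$. Evaluating both quadratic forms at the supersymmetric tensor $\mathscr T^{(k)}a$ gives $\|\mathscr N_k\|^2\le(m-1)D_P(\mathscr T^{(k)})$. □

**Lemma 2.4**
Let $\eta\ge\sqrt m\,\nu$ and $|w|>3\eta$, and suppose that $\sum_{j<k}\lambda_j^2c_j^2\le\eta^2$. Then the following hold.

1. $r_k^2>2\eta^2$ and $\|\mathscr T^{(k)}a-wa^{m-1}\|\le2\eta$.
2. If also $c_k^2>1-1/m$ and $m\lambda_k^2c_k^2(1-c_k^2)\le\eta^2$, then $\|\lambda_ku_k^m-wa^m\|\le6\eta$.

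*Proof*
Let $l\le k$. By (5) with $X=aa^\top$,

$$-\eta^2-\nu^2/3\le\|\mathscr T^{(l)}a\|^2-\|\mathscr Ta\|^2\le\nu^2/3$$

Since $r_l^2=\|\mathscr T^{(l)}a\|^2-\|\mathscr N_l\|^2$, Lemma 2.3 yields $|r_l^2-r_1^2|\le2\eta^2$. As $|r_1|\ge|w|-\nu>2\eta$, we get $r_l^2>2\eta^2$.

For $l<k$ we have $|r_{l+1}-r_l|=\theta|\lambda_l||c_l|^m\le\eta$, so $r_1,\ldots,r_k$ all have the same sign. Consequently,

$$|r_k-r_1|\le2\eta^2/|r_1|\le\eta,\qquad |r_k-w|\le\eta+\nu\le1.6\eta$$

Together with $\|\mathscr N_k\|\le\eta$ and $1.6^2+1<4$, this proves the first statement.

For the second statement we drop the index $k$. Replacing $(\lambda,u)$ by $((-1)^m\lambda,-u)$ if necessary, we may assume $c>0$. Put $t=m(1-c^2)<1$, so that $|\lambda|c\sqrt t\le\eta$. Bernoulli's inequality gives $1-c^m\le t/2$. Therefore

$$|\lambda|\,\|u^m-a^m\|=|\lambda|\sqrt{2(1-c^m)}\le|\lambda|\sqrt t\le\eta/c\le1.3\eta$$

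Next, $\delta|\lambda|\le\sqrt\delta\,\|\mathscr T\|\le\nu/\sqrt6\le\eta/4$. Take the inner product of the vector in (b) with $a$, and use the first statement. This gives $|\lambda c-wc^{m-1}|\le2.25\eta$, and so

$$c^{m-1}|\lambda-w|\le2.25\eta+|\lambda|c(1-c^{m-2})\le2.25\eta+|\lambda|c\,t/2\le2.75\eta$$

Since $c^{m-1}>(1-1/m)^{(m-1)/2}>\mathrm e^{-1/2}$, we obtain $|\lambda-w|\le4.6\eta$. The triangle inequality finishes the proof. □

We can now state the recovery theorem. It covers two cases, each with its own constant $C$:

- (I) $\kappa>0$ and the run is arbitrary, with $C=\sqrt{m/\kappa}$;
- (II) $m=3$, $\theta=1$, $\delta=0$ and every $u_k$ is a global maximizer, with $C=9$.

In case (I) we have $C\le2\sqrt m$ both for $m\ge4$, $\theta=1$ and for $m=3$, $\theta=\frac12$.

**Theorem 2.2**
Apply Algorithm 2.1 to any $\mathscr T\in\mathscr S_{m,n}$ in case (I) or (II). Let $w$ be a scalar and $a$ a unit vector, and define $\nu$ by (8). If $|w|>3\max\{C\nu,\varepsilon\}$, then the run contains a step $k$ such that

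$$\|\lambda_ku_k^m-wa^m\|\le6C\nu$$

This step also satisfies $(a^\top u_k)^2>1-1/m$ and $\sum_{j<k}\lambda_j^2(a^\top u_j)^2\le C^2\nu^2$.

*Proof*
Put $\eta=C\nu$, so that $\eta\ge\sqrt m\,\nu$. As long as $\sum_{j<l}\lambda_j^2c_j^2\le\eta^2$, Lemma 2.4 gives

$$\|\mathscr T^{(l)}\|\ge\|\mathscr T^{(l)}a\|\ge|w|-2\eta>|w|/3>\varepsilon \tag{10}$$

By (3) and the stopping rule, (10) cannot hold for all residuals of the run.

*Case (I).* If $c_j^2\le1-1/m$ for all $j<l$, then (9) gives

$$\sum_{j<l}\lambda_j^2c_j^2\le m\nu^2/\kappa=\eta^2$$

By (10), there must therefore be a first index $k$ with $c_k^2>1-1/m$. For this index, (9) also gives $m\lambda_k^2c_k^2(1-c_k^2)\le\eta^2$. Hence Lemma 2.4 applies.

*Case (II).* Global maximality gives $|r_j|\le|\lambda_j|$. Suppose $|c_j|\le\frac14$. From (7) and $r_{j+1}=r_j-\lambda_jc_j^3$ we get

$$\|\mathscr N_j\|^2-\|\mathscr N_{j+1}\|^2=\lambda_j^2c_j^2-2r_j\lambda_jc_j^3+\lambda_j^2c_j^6\ge\tfrac12\lambda_j^2c_j^2$$

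So if $|c_j|\le\frac14$ for all $j<l$, then $\sum_{j<l}\lambda_j^2c_j^2\le2\|\mathscr N_1\|^2\le\eta^2$. By (10), there is a first index $k$ with $|c_k|>\frac14$, and Lemma 2.4 gives

$$\lambda_k^2\ge r_k^2>2\eta^2=162\nu^2$$

Now $\mathscr N_k-\mathscr N_{k+1}=\lambda_kc_k(u_k^2-c_k^2a^2)$. By (9), both tensors on the left have norm at most $\sqrt2\,\nu$. Thus

$$\lambda_k^2c_k^2(1-c_k^4)\le8\nu^2$$

and hence $c_k^2(1-c_k^4)<\frac1{20}$. The concave function $x(1-x^2)$ exceeds $\frac1{20}$ at both ends of $[\frac1{16},\frac23]$, so $c_k^2>\frac23$. Finally, $3\lambda_k^2c_k^2(1-c_k^2)\le24\nu^2\le\eta^2$, and Lemma 2.4 applies again. □

**Remark 2.2**
Let $\delta=0$. For the $i$th component of (1), we have $\nu=\|\mathscr Ea_i\|$. Orthogonality of the $a_i$ is not required by the theorem. For arbitrary unit vectors $a_j$, the same component has

$$\nu\le\Big(\|G\|_2\sum_{j\ne i}w_j^2(a_i^\top a_j)^2\Big)^{1/2}+\|\mathscr Ea_i\|$$

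where $G$ is the Gram matrix of the tensors $a_j^{m-1}$.

The Hoffman–Wielandt theorem [18] bounds the total squared change of the eigenvalues of a symmetric matrix by the squared Frobenius norm of the perturbation. For matrices, no such bound holds for the rank-1 terms, because eigenvectors are unstable when eigenvalues are close. For higher orders it does hold, and it accounts for all the spurious terms as well.

**Theorem 2.3**
Let $\mathscr T$ have the form (1), with an orthonormal basis $a_1,\ldots,a_n$, arbitrary real weights $w_i$ and an arbitrary $\mathscr E\in\mathscr S_{m,n}$. Consider an exact run with $\theta=1$, using global maximizers if $m=3$. Then there are a set $J\subset\{1,\ldots,n\}$ and distinct indices $k(i)$, $i\in J$, such that

$$\sum_{i\in J}\|\lambda_{k(i)}u_{k(i)}^m-w_ia_i^m\|^2+\sum_{i\notin J}w_i^2+\sum_{k\notin k(J)}\lambda_k^2\le101\,C^2\|\mathscr E\|^2$$

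Here $C^2=m(m-1)/(m-3)$ for $m\ge4$, and $C^2=81$ for $m=3$.

*Proof*
Put $\eta_i=C\|\mathscr Ea_i\|$, so that $\sum_i\eta_i^2=C^2\|\mathscr E\|^2$. Let $J=\{i:|w_i|>3\eta_i\}$, and take $k(i)$ from Theorem 2.2. These indices are distinct, because $(a_i^\top u_{k(i)})^2>\frac23$ and the $a_i$ are orthonormal. An index $i\in J$ contributes at most $36\eta_i^2$ to the first sum. An index $i\notin J$ contributes at most $9\eta_i^2$ to the second.

The third sum equals $\sum_iL_i$, where

$$L_i=\sum_{k\notin k(J)}\lambda_k^2(a_i^\top u_k)^2$$

For $i\notin J$, (5) gives $L_i\le\|\mathscr Ta_i\|^2\le(|w_i|+\|\mathscr Ea_i\|)^2\le16\eta_i^2$.

For $i\in J$, write $l=k(i)$. The steps before $l$ contribute at most $\eta_i^2$ to $L_i$. By (5), the steps after $l$ contribute at most $\|\mathscr T^{(l+1)}a_i\|^2$. Lemma 2.4 and Theorem 2.2 give

$$\|\mathscr T^{(l+1)}a_i\|\le\|\mathscr T^{(l)}a_i-w_ia_i^{m-1}\|+\|w_ia_i^m-\lambda_lu_l^m\|\le8\eta_i$$

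Thus $L_i\le65\eta_i^2$. Each index therefore contributes at most $101\eta_i^2$ in total. □

We close this section with a by-product of Theorem 2.1 that makes no reference to the algorithm. For symmetric matrices $X_1,\ldots,X_p$, put

$$h=\max_{\|u\|=1}\sum_j(u^\top X_ju)^2,\qquad h_m=\max_{\mathscr T\in\mathscr S_{m,n},\ \|\mathscr T\|=1}\ \sum_jB_{X_j}(\mathscr T)$$

The number $h_m$ is the largest eigenvalue of a symmetric operator on $\mathscr S_{m,n}$. For rank-1 matrices $X_j$, Barak *et al.* [19] obtained additive approximations of $h$ from related relaxations whose level grows like $\log n$. The following bound does not involve $n$.

**Proposition 2.1**
With $M=\|\sum_jX_j^2\|_2$, we have $h\le h_m\le h+(M-h)/(m-1)$.

*Proof*
The choice $\mathscr T=u^m$ gives the lower bound. For the upper bound, take an exact run on a unit tensor $\mathscr T$. Then $\sigma\sum_k\lambda_k^2=1$, and (5) and (6) give

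$$B_X(\mathscr T)\le S_X(\mathscr T)-\kappa\sum_k\lambda_k^2V_X(u_k)=\Big(1-\frac\kappa\sigma\Big)S_X(\mathscr T)+\kappa\sum_k\lambda_k^2(u_k^\top Xu_k)^2$$

Summing over $X=X_1,\ldots,X_p$ yields $h_m\le(1-\kappa/\sigma)M+(\kappa/\sigma)h$. As $\theta\to0$, the ratio $\kappa/\sigma$ tends to $(m-2)/(m-1)$. □

## 3. IMPLEMENTATION AND EXAMPLES

Conditions (a)–(c) can be met by local ascent. The following procedure combines gradient steps and curvature steps in a standard way; compare [20]. It is chosen for the simplicity of its analysis.

**Algorithm 3.1**

*Step 1:* Given $\mathscr R=\mathscr T^{(k)}\ne0$ and $\delta\in(0,1]$, take $v$ from Lemma 2.2. Let $s$ be the sign of $\mathscr Rv^m$, and put $b=\delta\rho_0$.

*Step 2:* Compute $\lambda=\mathscr Rv^m$ and $g=\mathscr Rv^{m-1}-\lambda v$. If $\|g\|>\delta|\lambda|$, put $y=sg/\|g\|$ and go to Step 4.

*Step 3:* If (c) holds at $v$, return $u_k=v$. If not, take a unit vector $y\perp v$ that violates (c), with its sign chosen so that $s\,g^\top y\ge0$.

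*Step 4:* Replace $v$ by $v\cos(b/m)+y\sin(b/m)$ and go to Step 2.

**Lemma 3.1**
Algorithm 3.1 executes Step 4 at most $6/b^3$ times. Its output satisfies (a)–(c) with $\rho=\rho_0$.

*Proof*
The function $\varphi(t)=s\,\mathscr R(v\cos t+y\sin t)^m/\|\mathscr R\|$ is a trigonometric polynomial of degree at most $m$, bounded by $1$. Bernstein's inequality gives $|\varphi''|\le m^2$ and $|\varphi'''|\le m^3$. Assume that $\varphi(0)\ge\rho_0$, as is true initially.

If $y$ comes from Step 2, then (2) gives $\varphi'(0)\ge mb$. Hence $\varphi(b/m)-\varphi(0)\ge b^2/2$.

If $y$ comes from Step 3, then (2) gives $\varphi'(0)\ge0$ and $\varphi''(0)\ge m(m-1)b$. Hence

$$\varphi(b/m)-\varphi(0)\ge\Big(\frac{m-1}{2m}-\frac16\Big)b^3\ge\frac{b^3}6$$

So each pass raises $s\,\mathscr Rv^m/\|\mathscr R\|$ by at least $b^3/6$, and this quantity stays in $[\rho_0,1]$. □

**Theorem 3.1**
Fix $m\ge3$. Given $\mathscr T\in\mathscr S_{m,n}$ and $0<\varepsilon<\|\mathscr T\|$, run Algorithms 2.1 and 3.1 with $\rho=\rho_0$ and $\delta=\varepsilon^2/(6\|\mathscr T\|^2)$. Take $\theta=1$ if $m\ge4$, and $\theta=\frac12$ if $m=3$. Then the number of real arithmetic operations is polynomial in $n$ and $\|\mathscr T\|/\varepsilon$. Moreover, for every scalar $w$ and unit vector $a$ with

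$$|w|>6\sqrt m\,\big(\|\mathscr Ta-wa^{m-1}\|+\varepsilon\big)$$

some output term satisfies

$$\|\lambda_ku_k^m-wa^m\|\le12\sqrt m\,\big(\|\mathscr Ta-wa^{m-1}\|+\varepsilon\big)$$

*Proof*
By (3), there are at most $1+2\sigma^{-1}\rho_0^{-2}\log(\|\mathscr T\|/\varepsilon)$ outer steps. By Lemma 3.1, each makes $O((\delta\rho_0)^{-3})$ passes. A pass needs $O(n^m)$ operations for the contractions, and one semidefiniteness test by symmetric elimination, which also supplies a violating vector.

Finally, $C\le2\sqrt m$, and (8) gives $\nu\le\|\mathscr Ta-wa^{m-1}\|+\varepsilon$. So the error bound follows from Theorem 2.2. □

In the setting of [12], the components are easily picked out of the output list.

**Corollary 3.1**
There is an absolute constant $\tau_0>0$ with the following property. Let $\mathscr T=\sum_{i=1}^pa_i^3+\mathscr E\in\mathscr S_{3,n}$ with orthonormal $a_i$, and put $\tau=\max_{\|x\|=1}\|\mathscr Ex\|$. If $\varepsilon>0$ and $\tau+\varepsilon\le\tau_0$, then a deterministic method finds exactly $p$ unit vectors $b_i$ which, after relabelling, satisfy $\|b_i-a_i\|=O(\tau+\varepsilon)$. The implied constant is absolute, and the number of operations is polynomial in $n$ and $1/\varepsilon$.

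*Proof*
Take the vectors $u_k$ from Theorem 3.1, with signs chosen so that $\mathscr Tu_k^3\ge0$. Keep those with $\mathscr Tu_k^3\ge0.99$. Repeatedly select the remaining vector with the largest value of $\mathscr Tu_k^3$, and delete all vectors whose inner product with it exceeds $\frac12$.

For a unit vector $u$ with $d=\|u-a_i\|\le1$, we have

$$|\mathscr Eu^3-\mathscr Ea_i^3|\le3\tau d,\qquad\sum_j(a_j^\top u)^3\ge1-\tfrac52d^2$$

By Theorem 3.1, for each $i$ some $u_k$ has $d=O(\tau+\varepsilon)$. This vector satisfies

$$\mathscr Tu_k^3\ge\mathscr Ta_i^3-O((\tau+\varepsilon)^2) \tag{11}$$

Since $\mathscr Ta_i^3\ge1-\tau$, it is kept when $\tau_0$ is small.

Conversely, every kept vector $u$ has $\max_ja_j^\top u\ge\sum_j(a_j^\top u)^3\ge0.98$. It therefore lies within distance $0.2$ of some $a_i$. Two vectors near the same $a_i$ have inner product above $\frac12$, and two vectors near different $a_i$ have inner product below $\frac12$. So exactly one vector $b_i$ is selected near each $a_i$, and it also satisfies (11). With $d=\|b_i-a_i\|$, we have

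$$\mathscr Tb_i^3\le a_i^\top b_i+\mathscr Eb_i^3\le\mathscr Ta_i^3-\tfrac12d^2+3\tau d$$

Comparison with (11) gives $d=O(\tau+\varepsilon)$. □

The first two examples below show that the second-order condition and the safeguard cannot be dropped. The third shows that the constant in (6) is nearly optimal.

**Example 3.1**
Let $\mathscr T=e_1^m+e_2^m$. The vector $u=(e_1+e_2)/\sqrt2$ satisfies (a) and (b) with $\delta=0$ and $\lambda=2^{1-m/2}$, but it violates (c). For $X=e_1e_1^\top$ we have $D_X(\mathscr T)=0$, whereas $D_X(\mathscr T-\theta\lambda u^m)=\theta^2\lambda^2/4>0$. Thus (6) fails for general stationary points.

**Example 3.2**
Let $\theta=1$ and $\mathscr T=e_1^m+\mathscr F$, where $\mathscr F$ is a tensor on $e_1^\perp$ that is not orthogonally diagonalizable. The greedy method applied to $\mathscr F$ does not terminate. Indeed, termination would give $\sum_{j>k}\lambda_j(u_j^\top u_k)^{m-1}u_j=0$ for every $k$, and backward induction would make the $u_k$ orthogonal; see [4].

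The same vectors satisfy (b) and (c), with $\delta=0$, for the residuals of $\mathscr T$. Without (a), the method could therefore run forever and never output $e_1^m$.

**Example 3.3**
Let $m$ be even and $n\ge2$, and let $\mathscr T$ be the mean of $z^m$ over the unit sphere. Contracting two of its indices with each other gives $\mathscr T'$, the mean of $z^{m-2}$. The moments of the sphere give

$$\|\mathscr T'\|^2=\frac{n+m-2}{m-1}\|\mathscr T\|^2$$

Let $X$ run through an orthonormal basis of the symmetric matrices. Then $\sum_XV_X(u)=(n-1)/2$ for every unit vector $u$, and

$$\sum_XD_X(\mathscr T)=\frac{n\|\mathscr T\|^2-\|\mathscr T'\|^2}2=\frac{n-1}2\cdot\frac{m-2}{m-1}\|\mathscr T\|^2$$

An exact run has $\sigma\sum_k\lambda_k^2=\|\mathscr T\|^2$. Hence $\kappa$ in (6) cannot be replaced by any number larger than $\sigma(m-2)/(m-1)$. For even $m$, our constant is thus asymptotically optimal as $\theta\to0$. For $\theta=1$, the best constant lies between $(m-3)/(m-1)$ and $(m-2)/(m-1)$.
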